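# Scaling Limits of Device-to-Device Caching on Arbitrary Interference Graphs: Splitting Files and Coding Across Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golrezaei, Dimakis and Molisch studied $n$ users placed randomly in a square, each caching one of $m$ files. For Zipf requests with exponent $\gamma_r<1$, they bounded the expected number of simultaneous device-to-device links by $O(n/m^{\eta})$, where $\eta=(1-\gamma_r)/(2-\gamma_r)$. We ask how far this law can be improved when the interference graph may be chosen and one-hop delivery may be spread over $q$ slots. The constructions stated here assume $m=O(\log n)$. The upper bounds hold for every graph and library size.

If files are cached separately, the best throughput is $\Theta(n(q/m)^\eta)$ for $q\le m$, so linear scaling is possible. Our main result is that coding across files does polynomially better with the same number of slots. For $q\le m^{2/3}$ and any fixed $\epsilon>0$, a linear code on a designed graph achieves $\Omega(n(q^{3/2-\epsilon}/m)^\eta)$. No code on any graph exceeds $O(n(q^2\log(2q)/m)^\eta)$. The exact power of $q$, between $3/2$ and $2$, remains open.

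## I. Introduction

Popular videos are requested many times, and mobile devices have room to store them. A device can therefore often obtain a file from a neighbor over a device-to-device (D2D) link. Reaching more neighbors makes more files available, but it also creates more interference.

Golrezaei, Dimakis and Molisch [1] quantified this conflict on a random geometric graph. For a Zipf exponent above $1$, the number of active links can be linear in $n$. Below $1$ it is $O(n/m^\eta)$, and random caching nearly attains this bound. They suggested $m=\Theta(\log n)$ as a typical library size.

Later work found similar limits in the plane. With caches of $M$ files and heavy-tailed requests, Ji, Caire and Molisch obtained per-user throughput $\Theta(M/m)$ at small outage [2]. They also showed that file splitting and coded multicast do not improve this order [3]. With power control and unequal rates, Lee, Molisch and Ji reached mean per-user throughput of order $(M/m)^\eta$, the exponent of [1], at negligible outage [4]. Mixing different files inside a cache gains at most a constant factor on a shared link [5], [6] and in a fully connected D2D network [3], [7].

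We keep the interference rule of [1] and relax two of its assumptions. The graph is arbitrary, as it may be when links are blocked, and delivery may use $q$ slots. We find that these two freedoms together act like a larger cache.

- If files are cached separately, the effective cache size grows by a factor of order $q$ and no more, whatever coding is used in delivery.
- If files may be mixed, it grows by a factor of at least $q^{3/2}$, up to a loss of $q^{\epsilon}$ in throughput, and at most $O(q^2\log(2q))$.

These constructions assume $m=O(\log n)$. They use centralized placement and designed graphs, which can be taken to be subgraphs of the random geometric graph. They do not contradict the bounds for the unobstructed plane. We know of no earlier polynomial separation between coding across files and separate caching in a static one-hop network with a slot budget.

Our tools have several sources. Birk, Linial and Meshulam [8] used graphs made of large induced matchings to increase spatial reuse. Alon, Moitra and Sudakov [9] greatly improved their results, and our switch is a simple form of the geometric construction in [9]. Such graphs have also been used to design cache contents [10], [11]. Our code combines decoding along lines [12], evaluation through curves over a subfield [13], and cancellation by side information [5] in a product design like that of [14]. The upper bounds adapt the fingerprint method of Kleitman and Winston [15].

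Section II defines the model and Section III states the theorems. Section IV discusses what remains open. The proofs are in the appendices.

## II. Model and Setup

The $n$ users are the vertices of an undirected graph $G$, and $\Gamma(v)$ is the set of neighbors of $v$. The library consists of $m\ge2$ independent files $W_1,\dots,W_m$. They are uniform on a common alphabet, which the scheme may choose. We measure entropy in files, and time in the time needed to send one file over one link.

User $v$ stores a function $Z_v$ of the library with $H(Z_v)\le M$, where $M\ge1$ is an integer. The placement is *separate* if $Z_v=(Z_{v,1},\dots,Z_{v,m})$, with $Z_{v,j}$ a function of $W_j$ alone. This includes whole files, uncoded packets, and erasure codes applied to each file.

After the graph and the caches are fixed, each user $v$ independently draws a request $d_v$ from a distribution $f_1\ge\dots\ge f_m$. The Zipf case is $f_j\propto j^{-\gamma_r}$.

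Delivery occupies a frame of fixed length $R\ge1$, divided into at most $q$ slots. Slot $t$ has a length $\delta_t$ and a set $B_t$ of transmitters. Both may depend on all the requests, but not on the file contents. Each $u\in B_t$ sends a packet of entropy at most $\delta_t$, computed from $Z_u$ and the requests. There is no relaying.

As in [1], a second transmitting neighbor destroys reception. User $v$ *hears* $u$ in slot $t$ if
$$v\notin B_t\quad\text{and}\quad \Gamma(v)\cap B_t=\{u\}.$$
Let $L$ be the number of users who can recover their requested file exactly from their cache and the packets they hear. The *throughput* is $E[L]/R$. The setting of [1] has whole files, $q=R=M=1$ and a random geometric graph. Unlike [1], we count users served by their own caches, but our constructions never rely on them.

Let $T$ be the supremum of the throughput over all graphs and schemes. Let $T_{\rm sep}$ be the supremum over all graphs and all schemes with separate placement. Random graphs and randomized schemes are covered by conditioning on their randomness.

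Finally, let $F(k)=f_1+\dots+f_k$, interpolated linearly, with $F(0)=0$ and $F=1$ beyond $m$. For $x>0$, define $\tau(x)$ as the unique solution in $(0,1]$ of
$$\tau=F(x/\tau).\tag{1}$$
This is the balance studied in [1]. In a cluster of $1/\tau$ users with caches of size $x$, about one user requests a file that the cluster holds.

## III. Analysis

### A. The value of additional slots

The first two theorems hold for every request distribution and every $q\ge1$. Constants in their upper bounds are absolute. Constants in their lower bounds may depend on $\epsilon$ and on the constant in $m=O(\log n)$. Under that assumption, $n$ is taken sufficiently large.

**Theorem 1.** *For separate placement:*

i) **Upper bound:** *$T_{\rm sep}=O(n\,\tau(qM))$.*

ii) **Achievability:** *If $m=O(\log n)$, then $T_{\rm sep}=\Omega(n\,\tau(qM))$. Moreover, for each $\epsilon>0$ there is a constant $C$ such that $n\ge m^C$ implies $T_{\rm sep}=\Omega(q^{-\epsilon}n\,\tau(qM))$.*

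The first construction is simple. In a hypercube, half of the users can transmit across any one coordinate without interference. A user can thus collect small packets from many caches at a constant total rate. Appendix A gives the proof.

Our main result shows that mixing files breaks the upper bound of Theorem 1, and it limits the size of the gain.

**Theorem 2.** *For arbitrary placement:*

i) **Upper bound:** *$T=O\big(n\,\tau(q^2M\log(2q))\big)$.*

ii) **Achievability:** *If $m=O(\log n)$, then for each fixed $\epsilon>0$,*
$$T=\Omega\big(q^{-\epsilon}n\,\tau(q^{3/2}M)\big).$$
*A linear code with only unicast transmissions achieves this.*

The construction uses a switch that connects $k$ receivers to $k$ transmitters in any of $k$ ways. The switch multiplies the number of reachable caches by $k$. However, all $k$ receivers share each setting, although they want unrelated files.

We store the files in one polynomial code and choose the settings from a second polynomial code, which encodes all $k$ requests. Every setting is then useful to every receiver. The receivers need differently numbered packets, so each transmitter stores their sum. The unwanted terms repeat over $k$ epochs and are downloaded only once. Each epoch has about $k$ settings, so $q\approx k^2$ and about $qk=q^{3/2}$ files are available. Appendix B gives the proof.

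### B. Zipf requests

As in [1], the behavior changes at Zipf exponent $1$.

**Theorem 3.** *Fix $\gamma_r\ge0$ and $\epsilon>0$. Let $M=1$, $m\to\infty$, $m=O(\log n)$ and $1\le q\le m$.*

i) *If $\gamma_r>1$, then $T$ and $T_{\rm sep}$ are both $\Theta(n)$.*

ii) *If $\gamma_r<1$, then $T_{\rm sep}=\Theta(n(q/m)^\eta)$. For $q\le m^{2/3}$,*
$$\Omega\big(q^{\eta/2-\epsilon}\big)\le \frac{T}{T_{\rm sep}}\le O\big((q\log(2q))^{\eta}\big).$$

iii) *If $\gamma_r=1$, then $T$ and $T_{\rm sep}$ are both $\Theta\big(n\log(q\log m)/\log m\big)$.*

For example, take $\gamma_r<1$ and $q=\lfloor m^{2/3}\rfloor$. Coding across files gives throughput $\Omega(n/m^{\epsilon})$. Every separate placement on every graph gives $O(n/m^{\eta/3})$. Appendix C gives the proof.

## IV. Discussion and Conclusions

The barrier $n/m^\eta$ survives any bounded number of slots, whatever the graph and the code. With a logarithmic library, enough slots and a suitable graph, it disappears. For $\gamma_r<1$, throughput $n/m^{o(1)}$ requires $m^{1-o(1)}$ slots under separate placement. With coding across files, $m^{2/3}$ slots suffice and $m^{1/2-o(1)}$ are necessary.

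We have not closed the gap between $q^{3/2}$ and $q^2$. Our proof of Theorem 2(i) bounds $E[L]$ without using the slot lengths, and as a bound on $E[L]$ it is tight up to a factor $O(\sqrt{\log(2q)})$. To see this, take uniform requests, $M=1$ and $m=\kappa^2$. In the cube of Appendix A with dimension $s\le\kappa$, replace each vertex by $\kappa$ users. Let a cluster with label $i$ store the $i$th of $s$ disjoint blocks of $\kappa$ whole files. In each of $q=2s$ slots of length $1$, a listening cluster serves a new user with probability at least $1-1/e$. Disjoint copies give $E[L]=\Omega(nq/\sqrt m)=\Omega(n\tau(q^2))$. A better exponent in the converse must therefore use the fact that packets are short.

The coded construction has large constants and uses exponentially many users in a power of $q$. It would be useful to obtain the same gain with $n$ polynomial in $m$, as Theorem 1 does for splitting. We also do not know which naturally occurring patterns of blocked links allow either gain.

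## Appendix A: Proof of Theorem 1

For the upper bound, we reduce delivery to a weighted problem with one slot and apply Lemma 2. For achievability, we build a small network that serves all its users, and then replace its users by clusters. The lemmas are in Appendix D.

### A. Reduction to one slot

Let $x_{uj}=H(Z_{u,j})$. The files are independent, so $\sum_jx_{uj}\le M$. Put
$$\varphi_j(A)=\min\Big\{1,\ q\sum_{u\in A}x_{uj}\Big\}.$$
These functions satisfy the hypothesis of Lemma 2 with $K=qM$. Let $\Phi$ be the quantity of that lemma for a *single* slot. Lemmas 1 and 2 give $E[\Phi]=O(n\tau(qM))$.

Fix the requests, and suppose that $v$ decodes file $j=d_v$. Let $u_t$ be the user it hears in slot $t$, if there is one. Conditioning on all files other than $W_j$ gives
$$1\le x_{vj}+\sum_t\min\{\delta_t,x_{u_tj}\}
\le\varphi_j(\{v\})+\sum_t\frac{\lceil q\delta_t\rceil}{q}\,\varphi_j(\{v,u_t\}),$$
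where the sums run over the slots in which $v$ hears someone. Summing over the served users gives
$$L\le\Phi+\sum_t\frac{\lceil q\delta_t\rceil}{q}\,\Phi\le(R+2)\Phi\le3R\Phi.$$
This proves part (i).

### B. Cores

A *core* with parameters $(N,m_0,q_0,R_0)$ is a graph on $N$ users together with a scheme for $m_0$ files and $M=1$. It uses $q_0$ slots of fixed lengths, with total length $R_0$. Each packet is addressed to one user, who hears it. For every request vector, every user must decode from the packets addressed to it alone.

By Lemma 3, if $n\ge Nm$, a core yields throughput at least
$$\frac{n\,\tau(Mm_0)}{7R_0}.\tag{2}$$

A *reconfigurable core* is defined in the same way, with two changes. Each user has a transmit port and a receive port, which operate simultaneously. Each slot has its own bipartite graph between transmit and receive ports, fixed before the requests. Lemma 4 converts a reconfigurable core into an ordinary one.

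### C. The cube

Let $s=2^h$, and index the coordinates of the hypercube $\{0,1\}^s$ by $\mathbb F_2^h$. Give vertex $w$ the label $\theta(w)=\sum_iw_i\,i\in\mathbb F_2^h$. Split each of $s$ files into $s$ packets indexed by $\mathbb F_2^h$. User $w$ stores packet $\theta(w)$ of every file.

For each coordinate $i$ and bit $c$, use one slot of length $1/s$. Each user with $w_i=c$ sends, to its neighbor across coordinate $i$, its packet of the file that this neighbor wants. The receiver's other neighbors are silent, since they agree with the receiver in coordinate $i$. User $w$ thus receives packet $\theta(w)+i$ for every $i$. This is a $(2^s,s,2s,2)$ core.

For $s=1$, the first slot alone serves half as many users in half the time. Hence, for every $q\ge1$ and $n\ge2m$,
$$T\ge T_{\rm sep}\ge n\tau(M)/14.\tag{3}$$
Together with Lemma 1, this proves all our achievability claims for bounded $q$.

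We may assume $q\le m$, because $\tau(x)=1$ for $x\ge m$. Let $s$ be the largest power of two not exceeding $\min\{q/2,\frac12\log_2n\}$. If $m=O(\log n)$, then $s=\Omega(q)$, and $2^sm\le n$ for large $n$. Now (2) and Lemma 1 give the first claim of part (ii).

### D. Polynomial library size

Fix a prime $\ell$ with $\ell^{\epsilon/2}\ge4$. Take $s=\ell^a$ users indexed by $\mathbb F_\ell^a$, and split each of $s$ files into $s$ packets. User $x$ stores packet $x$ of every file. Running the switch of Lemma 5 once with each setting serves every request.

Lemma 4 gives a core with
$$m_0=s,\qquad R_0=3\cdot2^aa\ell^2=O(s^{\epsilon/2}),\qquad q_0=sR_0,\qquad N\le s\,3^{a\ell^2}\le s^{1+2\ell^2}.$$
Choose the largest $a$ with $q_0\le q\le m$. Then $q_0=\Omega(q)$, so $s=\Omega(q^{1-\epsilon/2})$. The second claim follows from (2) and Lemma 1, with $C=2+2\ell^2$. ∎

## Appendix B: Proof of Theorem 2

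The upper bound follows directly from Lemma 2. For achievability, we first find switch settings that suit many requests at once. We then define the caches and two delivery stages, which form a reconfigurable core. Finally, we count its slots and files.

### A. Upper bound

Let $\varphi_j(A)=1$ if the caches of the users in $A$ determine $W_j$, and let $\varphi_j(A)=0$ otherwise. Independence of the files gives $\sum_j\varphi_j(A)\le M|A|$.

For fixed requests, each packet is a function of its sender's cache. Thus $L\le\Phi$ in the notation of Lemma 2. Since $R\ge1$, that lemma and Lemma 1 prove part (i).

### B. Common settings for many requests

Fix an integer $b\ge2$ and let $\ell$ be prime. Put
$$a=b(b-1),\qquad Q=\ell^b,\qquad \mathcal X=\mathbb F_\ell^a,\qquad k=\ell^a,\qquad \mathcal Y=\mathbb F_Q^b.$$
Call a polynomial over $\mathbb F_\ell$ in $a$ variables *admissible* if its total degree is at most $(\ell-1)/b$.

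Choose $Y_0\subset\mathbb F_Q$ of size $\ell^{b-1}$. The grid $Y_0^b\subset\mathcal Y$ has $k$ points. Name them $y_x$, for $x\in\mathcal X$.

**Claim.** *For any targets $(j_x)_{x\in\mathcal X}$ in $\mathcal X$, there is a table $z:\mathcal Y\times\mathbb F_\ell\to\mathcal X$ with the following property. For every $x\in\mathcal X$, every $\omega\in\mathcal Y$ and every admissible $P$, the value $P(j_x)$ is a linear combination, with coefficients independent of $P$, of the values*
$$P\big(z(y_x+\mu\omega,\lambda)-x\big),\qquad \mu\in\mathbb F_Q^*,\ \lambda\in\mathbb F_\ell.\tag{4}$$

*Proof.* Interpolation on the grid gives a polynomial map $X:\mathbb F_Q^b\to\mathbb F_Q^a$ of total degree at most $b(\ell^{b-1}-1)$ such that $X(y_x)=j_x+x$ for all $x$.

Write $\mathbb F_Q=\mathbb F_\ell(\alpha)$. Expand $X(y)=\sum_{h=0}^{b-1}X_h(y)\alpha^h$ with $X_h(y)\in\mathcal X$, and define
$$z(y,\lambda)=\sum_{h=0}^{b-1}X_h(y)\lambda^h.$$
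For fixed $y$, the polynomial $P(z(y,\lambda)-x)$ has degree less than $\ell$ in $\lambda$. Its values on $\mathbb F_\ell$ therefore determine its value at $\lambda=\alpha$, which is $P(X(y)-x)$.

The values (4) thus determine $P(X(y_x+\mu\omega)-x)$ at all $Q-1$ nonzero $\mu$. As a polynomial in $\mu$, this expression has degree at most
$$(\ell-1)(\ell^{b-1}-1)\le Q-2.$$
Its value at $\mu=0$ is therefore determined, and that value is $P(j_x)$. Both interpolation steps are linear. ∎

### C. The caches

Let $D=\lfloor(\ell-1)/(ab)\rfloor$ and $s=kQ^b$. A packet is an element of $\mathbb F_\ell$. A file has $s$ packets, indexed by $(i,\omega)\in\mathcal X\times\mathcal Y$.

The library has $\lfloor s/(2Q)\rfloor$ *groups* of files. The files of a group are indexed by $\{0,\dots,D\}^a\subset\mathcal X$. All groups are treated alike, so we omit the group from the notation.

Let $P_{i,\omega}$ be the polynomial of degree at most $D$ in each variable whose value at each $j\in\{0,\dots,D\}^a$ is packet $(i,\omega)$ of file $j$. It is admissible.

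The users are the triples $(\pi,y,x)$, where $\pi:\mathcal X\to\mathcal X$ is any function, $y\in\mathcal Y$ and $x\in\mathcal X$. For $\mu\in\mathbb F_Q^*$, define the polynomials
$$S_{\pi,y,\mu}=\sum_{p\in\mathcal X}P_{\pi(p),\,(y-y_p)/\mu},\qquad
S^{x}_{\pi,y,\mu}=\sum_{p\ne x}P_{\pi(p),\,(y-y_p)/\mu}.$$
Note that $S^x_{\pi,y,\mu}$ does not depend on $\pi(x)$.

For each group and each $\mu$, user $(\pi,y,x)$ stores the two packets
$$S_{\pi,y,\mu}(x)\qquad\text{and}\qquad S^x_{\pi,y,\mu}(\pi(x)).\tag{5}$$
It stores $2(Q-1)\lfloor s/(2Q)\rfloor\le s$ packets in all, which is at most one file.

Below, $i\mathbf 1_x$ denotes the function equal to $i$ at $x$ and to $0$ elsewhere. Every slot has length $1/s$. A sender always uses the group that contains its addressee's request.

### D. First stage: the unwanted terms

For each $(i,w)\in\mathcal X\times\mathcal Y$, join the receive port of $(\pi,y,x)$ to the transmit port of $(\pi+i\mathbf 1_x,\,y+w,\,x)$. This graph is a perfect matching.

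In $Q-1$ slots, the sender delivers its packets of the second type in (5). They are
$$S^x_{\pi,y+w,\mu}(\pi(x)+i),\qquad\mu\in\mathbb F_Q^*.$$
After all pairs $(i,w)$, user $(\pi,y,x)$ knows $S^x_{\pi,y',\mu}$ at every point of $\mathcal X$, for every $y'$ and $\mu$. The stage takes $s(Q-1)$ slots.

### E. Second stage: the requested packets

This stage has one *epoch* for each $i\in\mathcal X$. In epoch $i$, partition the users into *teams* indexed by pairs $(\sigma,y)$, where $\sigma:\mathcal X\to\mathcal X$ and $y\in\mathcal Y$. Team $(\sigma,y)$ is
$$\{(\sigma-i\mathbf 1_x,\ y,\ x):x\in\mathcal X\}.$$
Let $j_x$ be the index, within its group, of the file requested by member $x$. The team uses the table $z$ that the Claim provides for these targets.

For each $w\in\mathcal Y$, put $y'=y+w$. Connect the receive ports of this team to the transmit ports of
$$\{(\sigma,y',x'):x'\in\mathcal X\}$$
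by the switch of Lemma 5. Different teams use disjoint ports, so they run in parallel. None of these graphs depends on the requests.

For each $\mu\in\mathbb F_Q^*$ and $\lambda\in\mathbb F_\ell$, run the switch with setting $z(y',\lambda)$. The senders use their packets of the first type in (5), so member $x$ receives
$$S_{\sigma,y',\mu}\big(z(y',\lambda)-x\big).$$

Consider user $(\pi,y,x)$, for which $\sigma=\pi+i\mathbf 1_x$. Since $S^x_{\sigma,y',\mu}=S^x_{\pi,y',\mu}$, it can subtract a value learned in the first stage. It obtains
$$P_{\pi(x)+i,\ (y'-y_x)/\mu}\big(z(y',\lambda)-x\big)\qquad\text{for all }y',\mu,\lambda.$$
Fix $\omega\in\mathcal Y$ and take $y'=y_x+\mu\omega$. These are exactly the values (4) for $P=P_{\pi(x)+i,\omega}$. The user therefore recovers packet $(\pi(x)+i,\omega)$ of its file. As $i$ and $\omega$ vary, it recovers every packet.

The stage takes $s(Q-1)\ell\cdot2^aa\ell^2$ slots.

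### F. Choice of parameters

The two stages form a reconfigurable core on $k^ks$ users. Apply Lemma 4. Since $s=\ell^{2b^2-b}$ and $D+1\ge\ell/(ab)$, the resulting core has
$$
\begin{aligned}
R_0&=3(Q-1)(1+2^aa\ell^3)\le c_1\ell^{b+3},\\
q_0&=sR_0\le c_1\ell^{2b^2+3},\\
m_0&=\lfloor s/(2Q)\rfloor(D+1)^a\ge c_2\ell^{3b^2-3b},
\end{aligned}
$$
where $c_1,c_2>0$ depend only on $b$. At most $q_0$ graphs were used, and $k^2\le s\le q_0$. Hence $N\le k^ks\,3^{q_0}\le12^{q_0}$.

We may assume $q\le\lceil m^{2/3}\rceil$, since beyond this point $\tau(q^{3/2}M)=1$ and the claimed bound decreases. By (3), we may also assume that $q$ is large. Bertrand's postulate then gives a prime $\ell$ with
$$\ell\le(q/c_1)^{1/(2b^2+3)}\le2\ell.$$
Thus $q_0\le q=o(\log n)$, so $Nm\le n$ for large $n$.

We also have $q^{3/2}=O(m_0\,\ell^{3b+9/2})$. By (2) and Lemma 1,
$$T\ge\frac{n\tau(Mm_0)}{7R_0}=\Omega\big(\ell^{-(3b+6)}\,n\,\tau(q^{3/2}M)\big).$$
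Choosing $b$ with $(3b+6)/(2b^2+3)\le\epsilon$ proves part (ii). ∎

## Appendix C: Proof of Theorem 3

We evaluate $\tau(x)$ for $x\ge1$ in each of the three regions. Substitution into Theorems 1 and 2 then gives the result.

### A. First region

If $\gamma_r>1$, then $1\ge\tau(x)\ge f_1=\Omega(1)$.

### B. Second region

If $\gamma_r<1$, comparison with an integral gives $F(y)=\Theta(\min\{1,(y/m)^{1-\gamma_r}\})$ for $y\ge1$. Solving (1) gives
$$\tau(x)=\Theta\big(\min\{1,(x/m)^\eta\}\big).$$

### C. Third region

If $\gamma_r=1$, then $F(y)=\Theta(\min\{1,\log(1+y)/\log m\})$ for $y\ge1$. Since $\tau(x)\ge f_1=\Omega(1/\log m)$, equation (1) gives $\tau(x)=O(\log(x\log m)/\log m)$.

This implies $x/\tau(x)=\Omega(\sqrt{x\log m})$. Using (1) again, we obtain
$$\tau(x)=\Theta\big(\min\{1,\log(x\log m)/\log m\}\big).$$
The order is the same at $x=q$ and at $x=q^2\ln(2q+2)$. ∎

## Appendix D: Some Preliminary Lemmas

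**Lemma 1.** *Let $c\ge1$.*

i) *$F(cx)\le cF(x)$, and $\sum_jf_j\alpha_j\le F(\sum_j\alpha_j)$ whenever all $\alpha_j\in[0,1]$.*

ii) *The function $\tau$ is well defined and nondecreasing, and $\tau(cx)\le\sqrt c\,\tau(x)$. Also, $\tau(x)\ge f_1\ge1/m$ for $x\ge1$, and $\tau(x)=1$ for $x\ge m$.*

*Proof.* The function $F$ is concave with $F(0)=0$. For a given $\sum_j\alpha_j$, the sum $\sum_jf_j\alpha_j$ is largest when the most popular indices are filled first. This proves (i).

The function $t-F(x/t)$ is continuous and strictly increasing in $t$. It is negative near $0$, nonnegative at $1$, and nonincreasing in $x$. This gives existence, uniqueness and monotonicity of $\tau$. If $\tau(cx)>\sqrt c\,\tau(x)$, then
$$\tau(cx)=F\big(cx/\tau(cx)\big)\le F\big(\sqrt c\,x/\tau(x)\big)\le\sqrt c\,\tau(x),$$
a contradiction. The remaining claims follow from $\tau(x)\ge F(x)$. ∎

**Lemma 2.** *Let $G$ be any graph on the users, and let $K>0$. Let $\varphi_1,\dots,\varphi_m$ map sets of users to $[0,1]$. Suppose that they are nondecreasing under inclusion and that $\sum_j\varphi_j(A)\le K|A|$ for every $A$. Given transmitter sets $B_1,\dots,B_q$, let $A_v$ consist of $v$ and all the users it hears. Then*
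$$\Phi=\max_{B_1,\dots,B_q}\sum_v\varphi_{d_v}(A_v)$$
*satisfies $E[\Phi]\le322\,n\,\tau\big(Kq^2\ln(2q+2)\big)$.*

*Proof.* Give each user an independent threshold $\xi_v$, uniform on $(0,1]$. Let $L^*$ be the maximum, over all schedules, of the number of users with $\varphi_{d_v}(A_v)\ge\xi_v$. Averaging over the thresholds for a schedule attaining $\Phi$ shows that $E[\Phi]\le E[L^*]$. Put
$$\beta=q\ln(2q+2),\qquad\tau=\tau(Kq\beta),\qquad\Delta=\lceil\beta/\tau\rceil\le2\beta/\tau,\qquad\nu=\lfloor n/\Delta\rfloor.$$

*A short record of each slot.* Fix an ordering of the users, a set $S$ of $h$ users, and a slot $t$. Start with $U_t$ equal to the set of all users, and visit the members $v$ of $S$ in order.

If $v$ hears someone in slot $t$, repeat the following step while $|\Gamma(v)\cap U_t|\ge2\Delta$. Take the first two blocks of $\Delta$ elements of $\Gamma(v)\cap U_t$. At least one of them avoids $B_t$, because $v$ has only one transmitting neighbor. Delete such a block from $U_t$, and write a bit saying which block it was. On leaving each member of $S$, write a separator.

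The record has $h$ separators and at most $\nu$ bits. Together with $S$, it determines the final $U_t$. Pad it after the last separator to exactly $\nu$ bits. The binomial theorem gives $\binom{h+\nu}{\nu}\le(1+1/q)^h(q+1)^\nu$. For fixed $S$, the number of possible records of all $q$ slots is therefore at most
$$\Big[\binom{h+\nu}{\nu}2^\nu\Big]^q\le e^h(2q+2)^{q\nu}\le e^{h+n\tau}.\tag{6}$$

*The records restrict what each user hears.* For $v\in S$, let $C_v$ be the union of $\{v\}$ and those sets $\Gamma(v)\cap U_t$ that have fewer than $2\Delta$ elements. Then $|C_v|\le2q\Delta$. Since $B_t\subseteq U_t$ throughout, the stopping rule ensures that $A_v\subseteq C_v$.

For fixed $S$ and fixed records, the sets $C_v$ are deterministic. The events $\varphi_{d_v}(C_v)\ge\xi_v$ are then independent. By Lemma 1, each has probability at most
$$F(2q\Delta K)\le F(4Kq\beta/\tau)\le4\tau.$$

*The union bound.* Let $\Lambda=4e^3n\tau$. Summing over $S$ and using (6), we find for every integer $h\ge n\tau$ that
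$$\Pr[L^*\ge h]\le\Big(\frac{en}{h}\Big)^he^{h+n\tau}(4\tau)^h\le\Big(\frac\Lambda h\Big)^h.$$
For integers $h>2\Lambda$, this is at most $\Lambda2^{1-h}$. Hence $E[L^*]\le2\Lambda+2\Lambda<322\,n\tau$. ∎

**Lemma 3.** *If $n\ge Nm$, an $(N,m_0,q_0,R_0)$ core yields a scheme with $q_0$ slots whose throughput is at least (2). Separate placement and linearity are preserved. If the users lie in the unit square, $r\le1$ and $nr^2\ge12Nm$, the graph can be chosen so that every edge has length at most $r$.*

*Proof.* We use clusters, as in [1]. Let $\tau=\tau(Mm_0)$ and $\kappa=\lceil1/\tau\rceil\le m$. Replace each vertex of the core by a cluster of $\kappa$ users, and each edge by a complete bipartite graph. Take as many disjoint copies as possible. They cover at least $n/2$ users, so there are at least $n/(2\kappa)\ge n\tau/4$ clusters.

Divide the $\kappa Mm_0$ most popular files into $\kappa M$ *volumes* of $m_0$ files, padding with zero files if necessary. Each member of a cluster is assigned $M$ volumes, so that the cluster covers all of them. For each assigned volume, it stores what its core vertex would store.

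Each cluster selects a member whose request lies in some volume, if there is one. This succeeds with probability at least $1-(1-\tau)^\kappa\ge1-1/e$.

Run the core on the indices of the selected requests within their volumes, using an arbitrary index for an unsuccessful cluster. Each packet is computed from the addressee's volume and sent by the member holding that volume. At most one member of a cluster transmits in a slot, so no new interference arises. Every selected user decodes, and $E[L]\ge(1-1/e)n\tau/4\ge n\tau/7$.

For the last statement, cut the square into at most $6/r^2$ cells of diameter at most $r$, and pack copies within each cell. At most $6N\kappa/r^2\le n/2$ users are left over, so the same bound holds. ∎

In both constructions for $m=O(\log n)$ we have $N\le\sqrt n$ for large $n$, so the range $r=n^{-1/5}$ suffices.

**Lemma 4.** *A reconfigurable $(N,m_0,q_0,R_0)$ core that uses $J$ distinct bipartite graphs yields an ordinary $(N3^J,m_0,3q_0,3R_0)$ core whose caches are copies of the original ones.*

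*Proof.* Call the graphs $G^{(1)},\dots,G^{(J)}$. Take one layer of $N$ users for each $w\in\mathbb Z_3^J$, and give $(v,w)$ the cache of $v$. Let $e_p$ be the $p$th unit vector. Join $(u,w+e_p)$ to $(v,w)$ whenever $G^{(p)}$ joins the transmit port of $u$ to the receive port of $v$.

Replace a slot that uses $G^{(p)}$ by three slots indexed by $c\in\mathbb Z_3$. In slot $c$, each layer $w$ with $w_p=c$ listens. Layer $w+e_p$ makes the transmissions prescribed for the requests of layer $w$.

All transmitting layers have $p$th coordinate $c+1$. The only one adjacent to layer $w$ is $w+e_p$, and the edges between these two layers are exactly those of $G^{(p)}$. Every layer therefore receives the packets of the original scheme. ∎

**Lemma 5 (switch).** *Let $\ell$ be prime, and index both the transmit ports and the receive ports by $\mathbb F_\ell^a$. There is a fixed sequence of $2^aa\ell^2$ bipartite graphs, at most $a\ell^2$ of them distinct, with the following property. For every setting $z\in\mathbb F_\ell^a$, using one slot per graph, every receive port $x$ can be sent one packet from transmit port $z-x$.*

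*Proof.* Identify the ports with $\{0,\dots,\ell-1\}^a\subset\mathbb Z^a$. For each integer $0\le\rho<a\ell^2$, let $G_\rho$ join $x'$ to $x$ when $\|x'-x\|^2=\rho$.

We have $x'+x\equiv z\pmod\ell$ exactly when $x'+x=z+\ell c$ for some $c\in\{0,1\}^a$. In slot $(\rho,c)$, use $G_\rho$ and activate its edges with this integer sum. Each required pair is activated exactly once.

Let $(x_1',x_1)$ and $(x_2',x_2)$ be distinct active pairs in one slot. The vectors $u_1=x_1'-x_1$ and $u_2=x_2'-x_2$ are distinct, and both have squared length $\rho$. Since the pairs have the same sum, $x_1'-x_2=(u_1+u_2)/2$. This vector has squared length strictly less than $\rho$. Thus $x_1'$ is not adjacent to $x_2$, and there is no interference. ∎
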